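\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{Necessary and sufficient threshold conditions for the event-triggered gradient-push algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the event-triggered gradient-push algorithm, an agent transmits its state or its push-sum weight only after it has moved by a threshold $\tau(t)$ or $\zeta(t)$, respectively. Kim and Choi proved convergence on time-varying directed graphs when $\sum\tau(t)<\infty$, $\sum t^{3/2}\zeta(t)<\infty$ and $\sum\zeta(t)<1$. We find the exact decay condition on $\zeta$, which turns out to be weaker than summability. Up to a small network-dependent factor, $\zeta$ guarantees convergence on every network if and only if $\sum\zeta(t)(\log\log t)^k/\log t$ converges for every $k$. If the minimizer is unique, summability of $\tau$ may be replaced by $\tau(t)=o(\alpha(t))$, where $\alpha$ is the stepsize. For fixed directed graphs we find the exact condition on $\tau$ without assuming uniqueness, and we require of $\zeta$ only that $\sum\alpha(t)\zeta(t)<\infty$. We also remove the logarithm from the known convergence rate when the solution set is bounded.
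\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, event-triggering, push-sum, directed graph, necessary and sufficient conditions.
\end{IEEEkeywords}

\section{Introduction}
In distributed optimization, a group of agents minimizes a sum of private cost functions by exchanging messages over a network. The distributed subgradient method \cite{NOz} alternates local descent with averaging and needs doubly stochastic weights, which are hard to arrange on directed graphs. The gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO} avoids them by means of the push-sum protocol \cite{KDG}: each agent mixes a state and a scalar weight with a column stochastic matrix, and uses their ratio as its estimate. The rate obtained in \cite{NO} is $O(\log T/\sqrt T)$. Lin and Liu \cite{LL} obtained $O(1/\sqrt T)$ with a constant stepsize tuned to the horizon $T$.

Event-triggering suppresses a message when it differs little from the previous one. It has been combined with subgradient methods \cite{KHT}, online optimization \cite{CB}, private subgradient-push \cite{Mao} and gossip learning \cite{Zhai}. The work closest to ours is that of Kim and Choi \cite{KC}, who apply triggers to both variables of gradient-push. They prove convergence to a minimizer if the state threshold $\tau$ and the weight threshold $\zeta$ satisfy
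\begin{equation}\label{KCcond}
\sum_{t}\tau(t)<\infty,\qquad \sum_t t^{3/2}\zeta(t)<\infty,\qquad \sum_t\zeta(t)<1 .
\end{equation}
They also obtain the rate $O(\log T/\sqrt T)$ for the stepsize $1/\sqrt t$. We know of no weaker conditions for this algorithm in the literature.

The difficulty is that a suppressed message destroys conservation of mass, much as a lost message does \cite{GH}. The total weight can change by an amount of order $\zeta(t)$ at time $t$, which suggests that $\sum\zeta(t)<\infty$ is the natural limit. We show that it is not. Over a window of about $\log t$ steps, the total weight moves by at most $\zeta$ times a power of $\log\log t$. Conversely, every such power is attained on some network. This gives a necessary and sufficient decay condition on $\zeta$ for the unmodified algorithm of \cite{KC}. For example, a small multiple of $1/(t\log^b t)$ is admissible for every $b>0$, while $1/t$ is not. A second argument gives the exact condition on $\tau$ for fixed graphs.

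Several of our tools are classical. We view the algorithm as an asynchronous iteration and use weighted maximum norms, an idea from the theory of such iterations \cite{LM,TBT}. Rounding an approximate solution of a rational linear system by Cramer's rule is standard in linear programming \cite{Sch}. Recursive bounds with a power of a logarithm that grows with the number of agents appear in Chazelle's work on averaging systems \cite{Ch}. The passage from consensus estimates to optimization follows \cite{NO,KC}. The new steps are the drift bound of Proposition \ref{window}, the construction in Section \ref{sec5}, and the fixed-graph argument in Section \ref{secfixed}.

Section \ref{sec2} presents the setting and the results. Section \ref{sec3} treats the weights and the disagreement between agents. Section \ref{sec4} contains the convergence proofs, and Section \ref{sec5} the counterexamples.

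We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector. For $h\in\R^{m\times d}$ with rows $h_i$ we put $\|h\|_1=\sum_i\|h_i\|$. A stochastic vector is a nonnegative vector with sum one. Time intervals consist of integers. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

\section{Problem, algorithm, and main results}\label{sec2}
\subsection{Problem statement}
A network of $m\ge2$ agents has to solve
\[
\min_{x\in\R^d} f(x),\qquad f=\sum_{i=1}^m f_i ,
\]
where $f_i$ is available to agent $i$ alone. Let $f^*$ be the optimal value and $X^*$ the set of minimizers.

\begin{ass}\label{Acost}
Each $f_i:\R^d\to\R$ is convex, all its subgradients have norm at most $D$, and $X^*\neq\emptyset$.
\end{ass}

Communication at time $t\ge0$ follows a directed graph $\mathcal G(t)$, in which each agent counts as its own neighbor. Set $a_{ij}(t)=1/d_j^{\rm out}(t)$ if $i$ is an out-neighbor of $j$, and $a_{ij}(t)=0$ otherwise, where $d_j^{\rm out}(t)$ is the number of out-neighbors of $j$. The columns of $A(t)=(a_{ij}(t))$ sum to one.

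\begin{ass}\label{Agraph}
There is an integer $B\ge1$ such that the union of $\mathcal G(jB),\dots,\mathcal G((j+1)B-1)$ is strongly connected for every $j\ge0$.
\end{ass}

Put $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)$ the identity, and
\[
L=mB,\qquad \eta=m^{-L},\qquad \lambda=(1-m\eta)^{1/L}\in(0,1).
\]
We use the following form of the standard mixing estimate (compare \cite[Corollary 2]{NO}).

\begin{lem}\label{mix}
Under Assumption \ref{Agraph}, the diagonal entries of $\Phi(t,s)$ are at least $\eta$, and so are all its entries if $t-s\ge L$. For each stochastic vector $u$ and each $h\in\R^{m\times d}$,
\begin{equation}\label{mixing}
\|\Phi(t,s)h-\Phi(t,s)u\,\one^Th\|_1\le4\lambda^{t-s}\|h\|_1 .
\end{equation}
\end{lem}
\begin{proof}
Any $L$ consecutive times contain $m-1$ of the blocks in Assumption \ref{Agraph}. In each block, the set of agents reached from a given agent grows unless it is already everything. Nonzero entries of $A(t)$, including the diagonal ones, are at least $1/m$. Together with column stochasticity, this gives the lower bounds. The matrix $\Phi(s+L,s)-\eta\one\one^T$ is therefore nonnegative, with column sums $\lambda^L\ge1/2$. Hence $\|\Phi(t,s)h'\|_1\le2\lambda^{t-s}\|h'\|_1$ whenever $\one^Th'=0$. Take $h'=h-u\one^Th$.
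\end{proof}

We study Algorithm \ref{algo}, which is that of \cite{KC} with subgradients allowed. As in that paper, the values last sent by an agent are available to its current out-neighbors. Throughout, the stepsize $\alpha$ is positive and non-increasing, and the thresholds $\tau,\zeta$ are nonnegative and non-increasing. We say that the algorithm \emph{converges} if there is $x^*\in X^*$ with $\hat z_i(t)\to x^*$ for all $i$.

\begin{algorithm}[h]
\caption{Event-triggered gradient-push \cite{KC}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\hat x_i(0)=x_i(0)\in\R^d$ and $\hat y_i(0)=1$ for all $i$
\FOR{$t=0,1,\dots$ and each agent $i$}
\STATE $\hat w_i(t+1)=\sum_ja_{ij}(t)\hat x_j(t)$, \ $y_i(t+1)=\sum_ja_{ij}(t)\hat y_j(t)$, \ $\hat z_i(t+1)=\hat w_i(t+1)/y_i(t+1)$
\STATE $x_i(t+1)=\hat w_i(t+1)-\alpha(t+1)g_i(t+1)$, where $g_i(t+1)\in\partial f_i(\hat z_i(t+1))$
\STATE If $\|x_i(t+1)-\hat x_i(t)\|\ge\tau(t+1)$, send $\hat x_i(t+1)=x_i(t+1)$; otherwise keep $\hat x_i(t+1)=\hat x_i(t)$
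\STATE If $|y_i(t+1)-\hat y_i(t)|\ge\zeta(t+1)$, send $\hat y_i(t+1)=y_i(t+1)$; otherwise keep $\hat y_i(t+1)=\hat y_i(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{ass}\label{Astep}
$\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$.
\end{ass}

Let $\ell(t)=\log(t+15)$, so that $\log\ell(t)\ge1$ for $t\ge1$. For integers $k\ge0$ define
\[
F_k(\zeta)=\sum_{t=1}^\infty\zeta(t)\,\frac{(\log\ell(t))^k}{\ell(t)} .
\]

\begin{ass}\label{Azeta}
Either $\sum_{t\ge1}\zeta(t)<1$ or $F_{m-2}(\zeta)\le\kappa$. Here $\kappa=\kappa(m,B)>0$ is the constant chosen in the proof of Proposition \ref{mass}.
\end{ass}

\subsection{Main results}
Part (a) of the first theorem contains the convergence theorem of \cite{KC}.

\begin{thm}\label{main}
Let Assumptions \ref{Acost}, \ref{Agraph}, \ref{Astep} and \ref{Azeta} hold. Then Algorithm \ref{algo} converges in each of the following cases:
\begin{enumerate}
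\item[(a)] $\sum_t\tau(t)<\infty$;
\item[(b)] $X^*$ is a single point and $\tau(t)=o(\alpha(t))$.
\end{enumerate}
\end{thm}

The next theorem limits how far these hypotheses can be relaxed. All its examples have $d=1$ and smooth costs satisfying Assumption \ref{Acost}.

\begin{thm}\label{sharp}
For each $k\ge1$ there are $B_k$ and $c_k>0$ such that (a) and (b) hold with $m=2k+4$ and $B=B_k$.
\begin{enumerate}
\item[(a)] If $F_k(\zeta)=\infty$ and $\zeta(1)\le c_k$, there is a graph sequence satisfying Assumption \ref{Agraph} with the following property. For any $\alpha$, $\tau$ and $x(0)$, the algorithm fails to converge on some problem with a unique minimizer.
\item[(b)] If $F_k(\tau)=\infty$ and $\zeta$ satisfies Assumption \ref{Azeta}, there are a graph sequence satisfying Assumption \ref{Agraph} and an initial state for which the estimates are unbounded when all $f_i\equiv0$.
\item[(c)] Suppose that $\sum_{t:\,\tau(t)\le\varepsilon\alpha(t)}\alpha(t)<\infty$ for some $\varepsilon>0$. Then, for any $m$ and $\zeta$, the algorithm fails to converge on the fixed complete graph for some initial state and some problem with a unique minimizer.
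\end{enumerate}
\end{thm}

As with \eqref{KCcond}, the smallness requirement in Assumption \ref{Azeta} can be met by rescaling $\zeta$. Accordingly, call $(\tau,\zeta)$ \emph{admissible} for a class of problems if the following holds. For all $m$ and $B$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the algorithm with thresholds $(\tau,\varepsilon\zeta)$ converges for all graph sequences with these parameters, all problems in the class and all initial states.

\begin{cor}\label{iff}
Let Assumption \ref{Astep} hold.
\begin{enumerate}
\item[(a)] If $\sum_t\tau(t)<\infty$, then $(\tau,\zeta)$ is admissible for the problems satisfying Assumption \ref{Acost} if and only if
\begin{equation}\label{exact}
\sum_{t\ge3}\zeta(t)\frac{(\log\log t)^k}{\log t}<\infty\quad\text{for every }k\ge1 .
\end{equation}
\item[(b)] Suppose that $\tau(t)/\alpha(t)$ has a limit in $[0,\infty]$. Then $(\tau,\zeta)$ is admissible for the subclass with a unique minimizer if and only if this limit is $0$ and \eqref{exact} holds.
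\end{enumerate}
\end{cor}
\begin{proof}
Condition \eqref{exact} says that every $F_k(\zeta)$ is finite, and $F_k(\varepsilon\zeta)=\varepsilon F_k(\zeta)$. Apply Theorem \ref{main} and Theorem \ref{sharp}(a),(c).
\end{proof}

We next take the stepsize $1/\sqrt t$.

\begin{thm}\label{rate}
Let Assumptions \ref{Acost}, \ref{Agraph} and \ref{Azeta} hold, and let $\alpha(t)=1/\sqrt t$. The following statements hold for every $i$.
\begin{enumerate}
\item[(a)] If $\sum_t\tau(t)<\infty$, then $\sum_{t=1}^T\alpha(t)(f(\hat z_i(t))-f^*)=O(\log T)$.
\item[(b)] If $X^*$ is bounded and $\tau(t)=O(1/t)$, then
$f\big(\frac1T\sum_{t=1}^T\hat z_i(t)\big)-f^*=O(1/\sqrt T)$.
\end{enumerate}
\end{thm}

By convexity, (a) gives the rate $O(\log T/\sqrt T)$ for every average with weights comparable to $\alpha(t)$, including the one in \cite{KC}. A monotone summable $\tau$ is $O(1/t)$, so (b) covers all the thresholds allowed there.

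On a fixed graph, much larger thresholds can be used and no smallness is needed.

\begin{thm}\label{fixed}
Let Assumption \ref{Astep} hold and let $\sum_t\alpha(t)\zeta(t)<\infty$. Algorithm \ref{algo} converges for all fixed strongly connected graphs, all problems satisfying Assumption \ref{Acost} and all initial states if and only if
\begin{equation}\label{nostall}
\sum_{t:\ \tau(t)\le\varepsilon\alpha(t)}\alpha(t)=\infty\quad\text{for every }\varepsilon>0 .
\end{equation}
\end{thm}

For instance, let $\alpha,\tau,\zeta$ be positive multiples of $t^{-a},t^{-b},t^{-c}$ with $1/2<a\le1$. Condition \eqref{KCcond} needs $b>1$ and $c>5/2$. Theorem \ref{fixed} needs only $b>a$ and $c>1-a$. Also, take $\alpha(t)=t^{-3/4}$, $\tau(t)=1/t$ and $\zeta=0$. Then the algorithm converges on every fixed graph, but by Theorem \ref{sharp}(b) it can diverge on a time-varying graph with six agents.

\section{Properties of the weights and disagreement in agent estimates}\label{sec3}
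Assumption \ref{Agraph} is in force in this section. The total weight and the total state are
\[
Y(t)=\sum_i\hat y_i(t),\qquad X(t)=\sum_i\hat x_i(t).
\]

\subsection{Properties of the weights}
In Lemma \ref{round} and Proposition \ref{window}, all constants depend only on $m$ and $B$. Let $S(t)$ be the set of agents that do not send their weight at time $t+1$. Let $Q(t)$ be obtained from $A(t)$ by replacing the rows in $S(t)$ with the corresponding rows of the identity. The weights then have two descriptions:
\begin{equation}\label{two}
\hat y(t+1)=Q(t)\hat y(t)=A(t)\hat y(t)+\theta(t+1),\qquad\|\theta(t+1)\|_1\le m\zeta(t+1).
\end{equation}
The first shows that all weights are positive. The second and Lemma \ref{mix} give, for $s\ge L$,
\begin{equation}\label{lower}
\hat y_i(s)\ge\eta Y(s-L)-Lm\zeta(s-L+1)\ge\eta Y(s)-2Lm\zeta(s-L+1).
\end{equation}

An \emph{exact trajectory} on an interval $I=[s,e]$ is a sequence $u(t)\in\R^m$, $t\in I$, such that
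\[
u(t+1)=A(t)u(t)=Q(t)u(t)\qquad(s\le t<e).
\]
It follows the same pattern of silences as $\hat y$, and yet its sum is constant. Let $U_I(t)$ be the subspace formed by the values at time $t$ of all exact trajectories on $I$. Put
\[
d_I(t)=\min_{u\in U_I(t)}\|\hat y(t)-u\|_1,\qquad\rk(I)=\dim U_I(e).
\]
Since $U_I(t+1)=A(t)U_I(t)$, we have $\dim U_I(t)\ge\rk(I)$ on $I$. Also, $U_I(t)\subset U_J(t)$ whenever $t\in J\subset I$.

\begin{lem}\label{round}
There is $\Lambda=\Lambda(m)\ge2$ such that, if $I=[s,s+n]$ with $n\ge1$ and $m\zeta(s+1)\le\varepsilon$, then $d_I(t)\le\Lambda^n\varepsilon$ on $I$.
\end{lem}
\begin{proof}
The space $U_I(s)$ is the kernel of a matrix $H$ whose rows are the $i$th rows of $(A(t)-\mathrm{Id})\Phi(t,s)$, for $s\le t<s+n$ and $i\in S(t)$. The entries of $H$ lie in $[-1,1]$ and are integer multiples of $(m!)^{-n}$. By \eqref{two},
\[
\|\hat y(t)-\Phi(t,s)\hat y(s)\|_1\le n\varepsilon\ \text{ on }I,\qquad
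|[(A(t)-\mathrm{Id})\hat y(t)]_i|\le\varepsilon\ \text{ for }i\in S(t).
\]
So every entry of $H\hat y(s)$ has modulus at most $(n+1)\varepsilon$.

Choose a nonsingular square submatrix of $H$ of maximal size. Its determinant has modulus at least $(m!)^{-nm}$, and its cofactors have modulus at most $m!$. Cramer's rule gives a vector $h$, supported on the chosen columns, such that $Hh$ and $H\hat y(s)$ agree in the chosen rows and
\[
\|h\|_1\le m^2(m!)^{nm+1}(n+1)\varepsilon .
\]
(If $H$ is zero or empty, take $h=0$.) The chosen rows span the row space, so $\hat y(s)-h\in U_I(s)$. Thus $d_I(t)\le\|h\|_1+n\varepsilon$.
\end{proof}

The trivial bound for the drift of $Y$ over $n$ steps is linear in $n$. The next result makes it polylogarithmic.

\begin{prop}\label{window}
Let $c_0=\eta/(4L+2)$. Suppose that $s_0\ge L$, $n\ge1$, $m\zeta(s_0-L+1)\le\varepsilon$ and $\Lambda^n\varepsilon\le c_0Y(s_0)$. Then
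\[
|Y(t)-Y(s_0)|\le C_0\,\varepsilon\,(\log(n+2))^{m-2}\qquad(s_0\le t\le s_0+n),
\]
where $C_0=C_0(m,B)$.
\end{prop}
\begin{proof}
\emph{Step 1: a positive exact trajectory.} Let $I_0=[s_0,s_0+n]$. By Lemma \ref{round} and \eqref{lower}, some exact trajectory on $I_0$ starts from a vector with entries at least $\eta Y(s_0)/2$ and sum at most $2Y(s_0)$. Divide it by its sum and use the diagonal bound of Lemma \ref{mix}. We obtain an exact trajectory $u$ of stochastic vectors with $u_i(t)\ge\gamma:=\eta^2/4$ on $I_0$. In particular, every subinterval of $I_0$ has rank at least one.

\emph{Step 2: two estimates.} Let $I=[s,e]\subset I_0$ and $a\in I$. Choose an exact trajectory $u'$ on $I$ for which $h=\hat y(a)-u'(a)$ has $\|h\|_1=d_I(a)$. For $a\le t\le e$,
\[
\hat y(t)=u'(t)+\Phi(t,a)h+\sum_{r=a+1}^t\Phi(t,r)\theta(r).
\]
By \eqref{mixing}, each term after the first is close to a multiple of $u(t)\in U_I(t)$. With $C_1=4/(1-\lambda)$, this gives
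\begin{equation}\label{contract}
d_I(t)\le C_1\big(\lambda^{t-a}d_I(a)+\varepsilon\big).
\end{equation}
Next, $|\hat y-u'|\le(d_I(a)/\gamma)u$ holds entrywise at time $a$. The three sequences $\hat y,u',u$ evolve by the same nonnegative matrices $Q(t)$, so this inequality persists until time $e$. The sums of $u'$ and $u$ are constant, and hence
\begin{equation}\label{maxp}
|Y(e)-Y(a)|\le(1+1/\gamma)\,d_I(a).
\end{equation}

\emph{Step 3: induction on the rank.} Let $\Omega_r$ be the largest value of $|Y(e)-Y(s)|$ over all $I=[s,e]\subset I_0$ with $\rk(I)\ge r$. If $\rk(I)=m$, then $d_I=0$, so $\Omega_m=0$ by \eqref{maxp}. We claim that
\begin{equation}\label{rec}
\Omega_r\le C\log(n+2)\,\Omega_{r+1}+C\varepsilon\qquad(1\le r<m).
\end{equation}
This implies $\Omega_1\le C\varepsilon(\log(n+2))^{m-2}$, which proves the proposition.

Fix $I=[s,e]$ of rank at least $r$. Let $t^*$ be the first $t\in I$ with $d_I(t)\le2C_1\varepsilon$, or $t^*=e$ if there is none. By \eqref{maxp}, $|Y(e)-Y(t^*)|\le C\varepsilon$. We may assume that $b:=t^*-1\ge s$. Then $d_I(b)>2C_1\varepsilon$, so \eqref{contract} yields
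\begin{equation}\label{far}
d_I(a)>\lambda^{-(b-a)}\varepsilon\qquad(s\le a\le b).
\end{equation}
Fix $\beta\in(0,1)$ with $\Lambda^\beta\le\lambda^{-(1-\beta)}$. Put $a_0=s$, and $a_{j+1}=a_j+\lfloor\beta(b-a_j)\rfloor$ as long as $\beta(b-a_j)\ge1$. Since $b-a_{j+1}\le(1-\beta/2)(b-a_j)$, this produces at most $C\log(n+2)$ intervals $J=[a_j,a_{j+1}]$. For each of them, Lemma \ref{round} and \eqref{far} give
\[
d_J(a_{j+1})\le\Lambda^{\beta(b-a_j)}\varepsilon\le\lambda^{-(b-a_{j+1})}\varepsilon<d_I(a_{j+1}).
\]
The inclusion $U_I(a_{j+1})\subset U_J(a_{j+1})$ is therefore strict, and
\[
\rk(J)>\dim U_I(a_{j+1})\ge\rk(I)\ge r .
\]
So $Y$ changes by at most $\Omega_{r+1}$ across each $J$. At most $1/\beta+1$ steps remain between the last $a_j$ and $t^*$, and each changes $Y$ by at most $\varepsilon$. This proves \eqref{rec}.
\end{proof}

\begin{prop}\label{mass}
Under Assumption \ref{Azeta}, we have $\inf_{i,t}y_i(t)>0$. Moreover, there is a sequence $\mu(t)$ such that
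\[
\inf_t\mu(t)>0,\qquad\sum_t|\mu(t+1)-\mu(t)|<\infty,\qquad|Y(t)-\mu(t)|+\zeta(t+1)\le C(t+1)^{-3/4}.
\]
\end{prop}
\begin{proof}
In both cases of the assumption, $F=F_{m-2}(\zeta)$ is finite. Monotonicity gives $\zeta(t)\le F\ell(t)/t$. Define
\[
t_0=4L,\qquad n_j=\Big\lceil\frac{\log t_j}{2\log\Lambda}\Big\rceil,\qquad t_{j+1}=t_j+n_j,
\]
and put $\varepsilon_j=m\zeta(t_j-L+1)$ and $\omega_j=C_0\varepsilon_j(\log(n_j+2))^{m-2}$.

For $t_j\le t<t_{j+1}$ we have $t\le3t_j/2\le2(t_j-L)$. Thus $\varepsilon_j\le m\zeta(\lceil t/2\rceil)$, and $n_j$ is comparable to $\ell(\lceil t/2\rceil)$. It follows that $\omega_j/n_j$ is at most a constant times the term of index $\lceil t/2\rceil$ in the series $F$. Also, $\Lambda^{n_j}\le\Lambda\sqrt{t_j}$. Hence, with $C=C(m,B)$,
\begin{equation}\label{sums}
\sum_j\omega_j\le CF,\qquad\omega_j\le CFt_j^{-3/4},\qquad\Lambda^{n_j}\varepsilon_j\le CFt_j^{-1/4},\qquad Y(t_0)\ge2-CF .
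\end{equation}

Choose $\kappa(m,B)$ so small that $F\le\kappa$ implies $Y(t_0)-\sum_j\omega_j\ge1$ and $\Lambda^{n_j}\varepsilon_j\le c_0$ for all $j$. In that case, induction on $j$ shows that $Y(t_j)\ge1$ and that Proposition \ref{window} applies to each $[t_j,t_{j+1}]$. If instead $\sum\zeta(t)<1$, then $Y(t)\ge m(1-\sum_s\zeta(s))>0$, and by \eqref{sums} the proposition applies for all large $j$.

In either case, $\inf_jY(t_j)>0$, and there is $j_0$ such that $|Y(t)-Y(t_j)|\le\omega_j$ on $[t_j,t_{j+1}]$ for $j\ge j_0$. Set $\mu(t)=Y(t_j)$ for $t_j\le t<t_{j+1}$ and $j\ge j_0$, and $\mu(t)=Y(t)$ at earlier times. The properties of $\mu$ follow from \eqref{sums}. Finally, $y_i(t+1)\ge\hat y_i(t)/m$, which is bounded away from zero by positivity and \eqref{lower}.
\end{proof}

\subsection{Disagreement in agent estimates}
\begin{lem}\label{cons}
Let $\phi(t)$ be stochastic vectors with $\phi(t+1)=A(t)\phi(t)$. There is a summable sequence $\chi\ge0$ such that
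\[
\|\hat x(t)-\phi(t)X(t)\|_1\le C\sigma(t),\qquad\|\hat y(t)-\phi(t)Y(t)\|_1\le C\rho(t),
\]
where $\sigma(t)=\alpha(t+1)+\tau(t+1)+\chi(t)$ and $\rho(t)=\zeta(t+1)+\chi(t)$.
\end{lem}
\begin{proof}
We have $\hat x(s)=A(s-1)\hat x(s-1)+\xi(s)$ with $\|\xi(s)\|_1\le m(D\alpha(s)+\tau(s))$. By \eqref{mixing}, the first norm is at most $C\lambda^t+C\sum_{s=1}^t\lambda^{t-s}(\alpha(s)+\tau(s))$. The same bound holds for the second norm with $\zeta$ in place of $\alpha+\tau$. For any nonnegative non-increasing sequence $v$,
\[
(1-\lambda)\sum_{s=1}^t\lambda^{t-s}v(s)\le v(t+1)+\sum_{s=1}^t\lambda^{t-s}\big(v(s)-v(s+1)\big),
\]
and the last sum is summable in $t$.
\end{proof}

\begin{prop}\label{dis}
Under Assumption \ref{Azeta}, put $p(t)=X(t)/\mu(t)$ and $\nu(t)=(t+1)^{-3/4}+\chi(t)$. Then
\[
\|\hat z_i(t+1)-p(t)\|\le C\big(\sigma(t)+\nu(t)\|p(t)\|\big).
\]
\end{prop}
\begin{proof}
Take $\phi(t)=\Phi(t,0)\one/m$. The $i$th row of
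\[
A(t)\big[\hat x(t)-\phi(t)X(t)\big]-A(t)\big[\hat y(t)-\phi(t)\mu(t)\big]p(t)
\]
equals $y_i(t+1)(\hat z_i(t+1)-p(t))$. Since $A(t)$ does not increase $\|\cdot\|_1$, the claim follows from Lemma \ref{cons} and Proposition \ref{mass}.
\end{proof}

\section{Convergence estimates}\label{sec4}
We use the deterministic form of the Robbins--Siegmund lemma.

\begin{lem}[\cite{RS}]\label{RSl}
Let $V,a,b$ be nonnegative sequences with $\sum b(t)<\infty$ and $V(t+1)\le V(t)+b(t)(1+V(t))-a(t)$. Then $V(t)$ converges and $\sum a(t)<\infty$.
\end{lem}

Summing the state updates over the agents gives
\begin{equation}\label{Xrec}
X(t+1)=X(t)-\alpha(t+1)G(t)+E(t),\qquad G(t)=\sum_ig_i(t+1),\quad\|E(t)\|\le m\tau(t+1).
\end{equation}
By the subgradient inequality and the Lipschitz continuity of the $f_i$, for all $p\in\R^d$ and $x^*\in X^*$,
\begin{equation}\label{subg}
\langle G(t),p-x^*\rangle\ge f(p)-f^*-2D\sum_i\|\hat z_i(t+1)-p\|.
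\end{equation}

In the next two lemmas, Assumptions \ref{Acost}, \ref{Agraph} and \ref{Azeta} hold, and either Assumption \ref{Astep} holds or $\alpha(t)=1/\sqrt t$. For a fixed $x^*\in X^*$, put
\[
V(t)=\|X(t)-\mu(t)x^*\|^2=\mu(t)^2\|p(t)-x^*\|^2,\qquad\Delta(t)=f(p(t))-f^* .
\]
Note that $\mu(t)$ has a positive limit.

\begin{lem}\label{descent}
There is a summable sequence $b\ge0$ such that
\begin{equation}\label{step}
V(t+1)\le V(t)-c\,\alpha(t+1)\Delta(t)+C\big(\tau(t+1)+b(t)\big)\big(1+\sqrt{V(t)}\big)+C\alpha(t+1)^2 .
\end{equation}
\end{lem}
\begin{proof}
Take $b(t)=|\mu(t+1)-\mu(t)|+\alpha(t+1)\nu(t)$. It is summable for both kinds of stepsize, by the Cauchy--Schwarz inequality in the first case. The increment of $X(t)-\mu(t)x^*$ is
\begin{equation}\label{incr}
-\alpha(t+1)G(t)+E(t)-(\mu(t+1)-\mu(t))x^* .
\end{equation}
Expand the square and apply \eqref{subg} with $p=p(t)$. Then use Proposition \ref{dis}, the bound $\|p(t)\|\le C(1+\sqrt{V(t)})$, and the boundedness of $\alpha,\tau,b$.
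\end{proof}

\begin{lem}\label{trap}
Suppose that $\tau(t)=o(\alpha(t))$. If $X^*$ is bounded, then $V$ is bounded. If $X^*=\{x^*\}$, then $V(t)\to0$.
\end{lem}
\begin{proof}
Let $R>0$ be large in the first case and arbitrary in the second. By convexity, $f(p)-f^*\ge c\|p-x^*\|$ on and outside any sphere about $x^*$ that misses $X^*$. Hence $\Delta(t)\ge c(1+\sqrt{V(t)})$ whenever $V(t)\ge R$. Since $\tau+\alpha^2=o(\alpha)$, for all large $t$ with $V(t)\ge R$ we get
\[
V(t+1)\le V(t)+Cb(t)(1+V(t))-c\,\alpha(t+1).
\]
By Lemma \ref{RSl} and $\sum\alpha(t)=\infty$, we must have $V(t)<R$ infinitely often. The increments \eqref{incr} tend to zero, so a late excursion above $R$ starts at the value $R+o(1)$. During the excursion, $1+V$ grows at most by a tail of the convergent product $\prod(1+Cb(t))$. Therefore $\limsup V(t)\le R$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
In case (a), Lemmas \ref{RSl} and \ref{descent} show that $\|p(t)-x^*\|$ converges for every $x^*\in X^*$, and that $\sum\alpha(t+1)\Delta(t)<\infty$. Thus $p$ is bounded and $\liminf\Delta(t)=0$, so $p$ has a cluster point $x^*\in X^*$. For this point the limit of $\|p(t)-x^*\|$ is zero. In case (b), $p(t)\to x^*$ by Lemma \ref{trap}. In both cases $\sigma(t)$ and $\nu(t)$ tend to zero, so $\hat z_i(t)\to x^*$ by Proposition \ref{dis}.\hfill$\square$

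\subsection{Proof of Theorem \ref{rate}}
In case (a), $\tau+b$ is summable, so \eqref{step} and the discrete Gronwall inequality give $V(t)\le C\log(t+2)$. Summing \eqref{step} then gives $\sum_{t<T}\alpha(t+1)\Delta(t)=O(\log T)$. By Proposition \ref{dis}, also $\sum_{t<T}\alpha(t+1)\|\hat z_i(t+1)-p(t)\|=O(\log T)$. The claim follows because $f$ is $mD$-Lipschitz.

In case (b), $V$ is bounded by Lemma \ref{trap}. Dividing \eqref{step} by $\alpha(t+1)$ and summing, we get
\[
c\sum_{t<T}\Delta(t)\le\sum_{t<T}\sqrt{t+1}\,\big(V(t)-V(t+1)\big)+C\sum_{t<T}\Big(\frac1{\sqrt{t+1}}+\sqrt T\,b(t)\Big).
\]
Summation by parts bounds the first sum on the right by $\sqrt T\sup V$, and the second is $O(\sqrt T)$. Moreover, $\sum_{t<T}\|\hat z_i(t+1)-p(t)\|=O(\sqrt T)$ by Proposition \ref{dis}. Lipschitz continuity and convexity of $f$ complete the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{fixed}}\label{secfixed}
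Necessity is Theorem \ref{sharp}(c). For sufficiency, assume \eqref{nostall}. By monotonicity, the hypotheses force $\tau(t)\to0$ and $\zeta(t)\to0$. Let $\phi$ be the positive stochastic vector with $A\phi=\phi$, and apply Lemma \ref{cons} with $\phi(t)=\phi$. Then $\sigma(t),\rho(t)\to0$ and $\sum\alpha(t+1)\rho(t)<\infty$. The matrix $P_{ij}=a_{ij}\phi_j/\phi_i$ is row stochastic and irreducible, and $\phi^TP=\phi^T$.

\emph{Step 1: the weights.} Put $u_i=\hat y_i/\phi_i$. Each $u_i(t+1)$ equals either $u_i(t)$ or $[Pu(t)]_i=y_i(t+1)/\phi_i$. The intervals $[\min_iu_i(t),\max_iu_i(t)]$ are thus nested. Their lengths are at most $C\rho(t)$, so they shrink to a point $\mu>0$. Put
\[
\pi=\mu\phi,\qquad q_i(t)=\hat x_i(t)/\pi_i,\qquad p(t)=X(t)/\mu .
\]
We have $|\pi_i/y_i(t+1)-1|\le C\rho(t)$ and $\hat w_i(t+1)=\pi_i[Pq(t)]_i$. With Lemma \ref{cons}, this gives
\begin{equation}\label{zq}
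\|\hat z_i(t+1)-[Pq(t)]_i\|\le C\rho(t)\|[Pq(t)]_i\|,\qquad\|q_i(t)-p(t)\|\le C\sigma(t).
\end{equation}

\emph{Step 2: a Lyapunov inequality that does not involve $\tau$.} Fix $x^*\in X^*$, and choose $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. The range of $P-\mathrm{Id}$ is the orthogonal complement of $\pi$. So there is $h\in\R^{m\times d}$ with $[Ph]_i-h_i=g_i^*/\pi_i$. Define
\[
e_i(t)=q_i(t)-x^*-\alpha(t+1)h_i,\qquad W(t)=\max_i\|e_i(t)\|^2 .
\]
Write $\alpha=\alpha(t+1)$ and $g_i=g_i(t+1)$. Then
\[
q_i(t+1)-x^*-\alpha h_i=
\begin{cases}
[Pe(t)]_i-\alpha(g_i-g_i^*)/\pi_i&\text{if agent $i$ sends its state},\\
e_i(t)&\text{otherwise}.
\end{cases}
\]
Monotonicity of $\partial f_i$ gives $\langle g_i-g_i^*,\hat z_i(t+1)-x^*\rangle\ge0$. By \eqref{zq}, the vector $[Pe(t)]_i$ differs from $\hat z_i(t+1)-x^*$ by at most $C(\alpha+\rho(t))(1+\sqrt{W(t)})$. Also, $\|[Pe(t)]_i\|^2\le W(t)$. In both cases, therefore,
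\[
\|q_i(t+1)-x^*-\alpha h_i\|^2\le W(t)+C\alpha(\alpha+\rho(t))(1+W(t)).
\]
The vector on the left differs from $e_i(t+1)$ by $(\alpha(t+1)-\alpha(t+2))h_i$, and these differences are summable. Hence, for a summable sequence $b\ge0$,
\begin{equation}\label{Wrec}
W(t+1)\le W(t)+b(t)(1+W(t)).
\end{equation}
By Lemma \ref{RSl}, $W$ converges. So $q$ and $p$ are bounded, and \eqref{zq} gives
\begin{equation}\label{Wp}
\big|W(t)-\|p(t)-x^*\|^2\big|\le C\sigma(t),\qquad\hat z_i(t+1)-p(t)\to0 .
\end{equation}
In particular, $\|p(t)-x^*\|$ converges for every $x^*\in X^*$.

\emph{Step 3: optimality.} Suppose that $\liminf f(p(t))>f^*$. Then \eqref{Xrec}, \eqref{subg} and \eqref{Wp} give, for large $t$,
\[
\|p(t+1)-x^*\|^2\le\|p(t)-x^*\|^2-c\,\alpha(t+1)+C\tau(t+1).
\]
Sum over $N$ steps and use \eqref{Wp} at both ends. For large $s$ we get
\[
W(s+N)-W(s)\le-cN\alpha(s+N)+C_2\big(\alpha(s+1)+N\tau(s+1)+\chi(s)+\chi(s+N)\big),
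\]
with $c$ and $C_2$ independent of $N$. Fix $N$ with $cN\ge C_2+2$, and let $\varepsilon=1/(C_2N)$. If $\tau(s+1)\le\varepsilon\alpha(s+1)$, then
\[
W(s+N)-W(s)\le-\alpha(s+1)+cN\big(\alpha(s+1)-\alpha(s+N)\big)+C_2\big(\chi(s)+\chi(s+N)\big).
\]
All terms after the first are summable in $s$. For the remaining $s$, \eqref{Wrec} bounds the left side by the summable sequence $C\sum_{t=s}^{s+N-1}b(t)$. By \eqref{nostall}, the partial sums of $W(s+N)-W(s)$ tend to $-\infty$. This is impossible, because they telescope and $W$ is bounded.

Thus $p$ has a cluster point in $X^*$. By Step 2, $p(t)$ and all $\hat z_i(t)$ converge to it.\hfill$\square$

\section{Counterexamples}\label{sec5}
Fix $k\ge1$ and put $K=k+1$. We arrange $m=2k+4$ agents in pairs $\{j^+,j^-\}$, $0\le j\le K$. We describe each graph by its edges other than self-loops.

The idea is as follows. A difference of size about $\zeta$ inside a pair can be converted into a change of the total weight. It takes about $\log(1/\zeta)$ steps to reduce a difference of order one to that size. We reuse this work many times by copying differences from slowly decaying pairs to quickly decaying ones.

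\subsection{A cycle that moves the total weight}
\begin{lem}\label{cycle}
There are constants $n_0\ge e^k$, $C_*$ and $c_*>0$, depending only on $k$, with the following property. Suppose that all weights equal $b$ at time $s$ and that $\zeta_*:=\zeta(s+1)>0$. Let
\[
n=\log_2(b/\zeta_*)\ge n_0,\qquad N=\lceil C_*n\rceil,\qquad\zeta(s+N)\ge\zeta_*/2 .
\]
Then $\mathcal G(s),\dots,\mathcal G(s+N-1)$ can be chosen so that all weights have a common value $b'$ at time $s+N$, where $b'-b$ has a prescribed sign and
\[
c_*\zeta_*(\log n)^k\le|b'-b|\le b/2 .
\]
Any concatenation of such cycles and complete graphs satisfies Assumption \ref{Agraph} with some $B_k$ depending only on $k$.
\end{lem}
\begin{proof}
We may replace $\zeta(t)$ by $\max\{\zeta(t),\zeta_*/2\}$, since this changes nothing up to time $s+N$. Define the \emph{center}, \emph{amplitude} and \emph{level} of pair $j$ as
\[
(\hat y_{j^+}+\hat y_{j^-})/2,\qquad a_j=(\hat y_{j^+}-\hat y_{j^-})/2,\qquad\log_2(a_j/\zeta_*).
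\]
The cycle starts with the single edge $K^-\to K^+$. All centers remain $b$, pair $K$ gets level $n-1$, and the other amplitudes remain zero.

\emph{Exact averaging.} Consider two agents with weights $v,v'\ge b/2$. Use first the edge from the former to the latter, and then both edges between them. The weights change by $\pm v/2$ and then by $\pm v'/2$. Both agents send in both steps, because $b/4\ge\zeta_*$, and they end with weight $(v+v')/2$. From this we build three operations.
\begin{itemize}
\item $\op{Clear}(j)$ averages $j^+$ with $j^-$. It makes $a_j=0$ and keeps the center.
\item $\op{Mix}(j,l)$ averages $j^+$ with $l^+$ and, simultaneously, $j^-$ with $l^-$. Both pairs receive the mean center and the mean amplitude.
\item $\op{Halve}(j)$ is $\op{Mix}(j,0)$ followed by $\op{Clear}(0)$. It is used only when $a_0=0$. It halves $a_j$ and leaves the other amplitudes unchanged.
\end{itemize}

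\emph{Jumps.} Suppose that at time $t$ we have $a_0=0$, and that $a=a_1$ satisfies
\begin{equation}\label{jump}
\tfrac32\zeta(t+4)\le a<3\zeta(t+4).
\end{equation}
A \emph{downward jump} consists of $\op{Mix}(1,0)$, an empty graph, the complete graph on the triple $\{0^+,0^-,1^-\}$, an empty graph, $\op{Clear}(0)$ and $\op{Clear}(1)$.

Before the triple step, the weight of $0^+$ exceeds the common weight of $0^-$ and $1^-$ by $a$. The proposed changes are thus $-2a/3$, $a/3$ and $a/3$, and the threshold is $\zeta(t+4)$. By \eqref{jump}, only $0^+$ sends. So $Y$ decreases by $2a/3\in[\zeta_*/2,2\zeta_*]$. An \emph{upward jump} uses the triple $\{0^-,0^+,1^+\}$ and increases $Y$ by the same amount. All jumps in the cycle have the prescribed sign.

Each completed averaging and each triple step replaces weights by convex combinations of weights. They therefore stay in $[b/2,3b/2]$ between these operations, as exact averaging requires.

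\emph{Rounds and recursion.} Let $r_j=4^{K-j}$. A \emph{round} applies $\op{Halve}(j)$ exactly $r_j$ times for each $1\le j\le K$. Just before each $\op{Halve}(1)$, we test whether $0<a_1<3\zeta(t+4)$ at the current time $t$, and insert a jump if so.

The procedure $\op{Run}(j)$ starts with $a_0=\dots=a_{j-1}=0<a_j$ and ends with $a_0=\dots=a_j=0$. It is defined as follows.
\begin{itemize}
\item $\op{Run}(1)$ performs rounds until it has completed one that contains a jump.
\item For $j\ge2$, $\op{Run}(j)$ repeats the block $\op{Mix}(j,j-1)$, $\op{Run}(j-1)$ exactly $J$ times, and then performs $\op{Clear}(j)$.
\end{itemize}
Here $H=r_1+2$ and $J=\lfloor k^{-1}\log_4((n-1)/H)\rfloor$. For $n_0$ large, we have $J\ge\max\{1,c\log n\}$ and $J^k\zeta_*\le b/(8m)$.

We claim that if pair $j$ has level $h\ge H4^{(j-1)J}$ when $\op{Run}(j)$ starts, then the procedure takes at most $2h/r_j$ rounds and makes exactly $J^{j-1}$ jumps, each satisfying \eqref{jump}.

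Let $j=1$. The first test fails, since $h\ge2$. At the first successful test, the preceding test failed with amplitude $2a_1$. As $\zeta$ is non-increasing, \eqref{jump} follows. After $\lceil h\rceil$ halvings we would have $a_1\le\zeta_*$, and the test would succeed. The number of rounds is thus at most $(h+2)/r_1+1\le2h/r_1$.

Let $j\ge2$, and suppose that a block starts with pair $j$ at level $h'\ge h/4^{J-1}$. After $\op{Mix}(j,j-1)$, both pairs have level $h'-1\ge h'/4\ge H4^{(j-2)J}$. By induction, $\op{Run}(j-1)$ takes at most $2h'/r_{j-1}$ rounds. Each of them lowers the level of pair $j$ by $r_j$, so this level ends at or above $h'/2-1\ge h'/4$. The argument therefore applies to all $J$ blocks, and they produce $J^{j-1}$ jumps. The level of pair $j$ is still positive after the last block, so there were at most $h/r_j$ rounds. This proves the claim.

\emph{End of the cycle.} After the initial edge we perform $\op{Run}(K)$, which makes $J^k$ jumps in at most $2n$ rounds. Each jump shifts one center by at most $\zeta_*$, and otherwise centers are only averaged. At the end all amplitudes vanish, so all weights are within $J^k\zeta_*\le b/(8m)$ of $b$.

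Now use all the edges leaving one agent, and then the complete graph. In both steps every weight changes by at least $b/(4m)\ge\zeta_*$. So all agents send, $Y$ is conserved, and all weights become equal to some $b'$ with
\[
J^k\zeta_*/(2m)\le|b'-b|\le2J^k\zeta_*/m\le b/2 .
\]
The length of a round is bounded in terms of $k$, and at most $2K$ operations separate successive rounds. Hence at most $C_*n$ steps have been used, and we fill the remaining ones with complete graphs. Finally, the graphs of any one round have a strongly connected union, which gives the last assertion.
\end{proof}

We now concatenate cycles. If $\zeta(s+N)<\zeta_*/2$, we use $N$ complete graphs instead and call the cycle \emph{idle}. An idle cycle has $b'=b$.

\begin{lem}\label{div}
Consider an infinite concatenation of cycles, each starting with $n\ge n_0$. If the sum of $|b'-b|$ over all cycles is finite, then $F_k(\zeta)<\infty$.
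\end{lem}
\begin{proof}
Under the hypothesis, $b$ is bounded. The terms of $F_k(\zeta)$ with $\zeta(t)\le t^{-2}$ have a finite sum. For any other $t$ with $s<t\le s+N$, we have $n\le\log_2(bt^2)\le C\ell(t)$. The function $(\log u)^k/u$ decreases for $u\ge e^k$, so
\[
\frac{(\log\ell(t))^k}{\ell(t)}\le C\frac{(\log n)^k}{n}.
\]
These terms therefore contribute at most $C\zeta_*(\log n)^k$ per cycle. If the cycle is not idle, this is at most $C|b'-b|$. If it is idle, this is at most $C\zeta_*2^{n/2}=C\sqrt{b\zeta_*}$. The latter bounds have a finite sum, since $\zeta_*$ is at least halved across each idle cycle.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}
(a) Let $c_k=2^{-n_0}$. Since $F_k(\zeta)=\infty$, all $\zeta(t)$ are positive. Start with $b=1$. Use upward jumps in a cycle if $n<n_0+1$, and downward jumps otherwise. Since $|b'-b|\le b/2$ and $\zeta$ is non-increasing, every cycle starts with $n\ge n_0$.

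There are infinitely many upward jumps. Otherwise $b$ would eventually be non-increasing, and Lemma \ref{div} would give $F_k(\zeta)<\infty$. Let $\mathcal T$ be the infinite set of times $t$ at which $\mathcal G(t)$ is the triple step of an upward jump. The graphs and the set $\mathcal T$ depend only on $\zeta$ and $k$. For $t\in\mathcal T$, all weights at times $t$ and $t+1$ are at most $3b/2\le2^{n_0+3}\zeta(t+1)$.

For $x^*\in\{1,8\}$, consider the problem with $f_{K^+}(x)=\sqrt{1+(x-x^*)^2}$ and all other costs zero. Suppose that the algorithm converges on it. Let $i$ belong to the triple, so that $f_i=0$. For $t\in\mathcal T$, the graphs $\mathcal G(t-1)$ and $\mathcal G(t+1)$ are empty. Hence
\[
\hat x_i(t)=\hat z_i(t)\,\hat y_i(t),\qquad\hat x_i(t+1)=\hat z_i(t+2)\,\hat y_i(t+1).
\]
As $t\to\infty$ in $\mathcal T$, it follows that $\hat x_i=x^*\hat y_i+o(\zeta(t+1))$ at both times $t$ and $t+1$.

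The weight of $0^-$ changes by an amount in $[\zeta(t+1),2\zeta(t+1)]$. For large $t$ its state $\hat x_{0^-}$ thus changes as well, so it was sent. This gives
\[
\tau(t+1)\le(2x^*+o(1))\,\zeta(t+1).
\]
The weight of $0^+$ does not change, so $\hat x_{0^+}$ changes by $o(\zeta(t+1))$. By \eqref{jump}, however, the proposed change of this state has modulus at least $(x^*/2-o(1))\zeta(t+1)$. It was therefore not sent, and
\[
\tau(t+1)\ge(x^*/2-o(1))\,\zeta(t+1).
\]
Along $\mathcal T$, convergence for $x^*=1$ requires $\limsup\tau(t+1)/\zeta(t+1)\le2$. Convergence for $x^*=8$ requires $\liminf\tau(t+1)/\zeta(t+1)\ge4$. The algorithm must fail on at least one of the two problems.

(b) When all $f_i\equiv0$ and $d=1$, the states $\hat x_i$ obey the recursion of the weights with $\tau$ in place of $\zeta$. Start from $x_i(0)=2^{n_0}\tau(1)$ and apply the construction to the states, always with upward jumps. Then $b$ is non-decreasing, every cycle has $n\ge n_0$, and $b\to\infty$ by Lemma \ref{div}. So $X(t)=\sum_iy_i(t+1)\hat z_i(t+1)$ is unbounded. On the other hand, $\sum_iy_i(t+1)=Y(t)$ is bounded by Proposition \ref{mass}. Hence the estimates are unbounded.

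(c) Let $f_i(x)=\varepsilon\sqrt{1+x^2}$ and $x_i(0)=1+\varepsilon\sum_{t:\,\tau(t)\le\varepsilon\alpha(t)}\alpha(t)$ for all $i$. On the complete graph, all weights equal one and all agents hold the same state. At time $t$ this state moves by at most $\varepsilon\alpha(t)$, and it can move only if $\tau(t)\le\varepsilon\alpha(t)$. Thus $\hat z_i(t)\ge1$ for all $t$, while the minimizer is $0$.\hfill$\square$

\section{Conclusion}
We have determined the exact decay condition on the weight threshold of event-triggered gradient-push over time-varying directed graphs, and the exact condition on the state threshold over fixed ones. Three points are left open.

First, for time-varying graphs and non-unique minimizers, summability of $\tau$ is sufficient, while we prove only that $F_k(\tau)<\infty$ for all $k$ is necessary. A logarithmic gap remains. Second, for a given even $m\ge6$, our sufficient and necessary conditions on $\zeta$ involve the powers $m-2$ and $m/2-2$ of $\log\log t$, and the constant $\kappa(m,B)$ is not optimized. Third, we do not know whether $\sum\alpha(t)\zeta(t)<\infty$ is necessary in Theorem \ref{fixed}.

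\end{document}
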